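\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Online Learning with Switching Costs and Arbitrary Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
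\maketitle

\begin{abstract}
With full-information feedback, a player can pay for every change of action and still attain $\Ocal(\sqrt T)$ regret. We extend this fact to every Lipschitz objective in every finite repeated game. Any strategy can be replaced by one that switches $\Ocal(\sqrt T)$ times and whose running action--outcome counts stay, with high probability, within $\tO(\sqrt T)$ of the counts that the original strategy produces against some adversary. In particular, Blackwell's approachability theorem holds at the rate $\tO(\sqrt T)$ with switching costs, and also for payoffs with bounded memory. The standard blocking method gives $T^{2/3}$ for these problems. Our bound depends superpolynomially on the size of the game, and we prove that it must: for every $\gamma>0$ there are approachability problems in the plane, with $\Ocal(\log^2T)$ actions and outcomes, in which switching costs raise the rate from $\Ocal(\sqrt T)$ to at least $T^{2/3-\gamma}$. For swap regret and shifting regret we obtain high-probability $\tO(\sqrt T)$ bounds that are linear in the number of actions. Approachability and regret minimization, which are equivalent when switching is free, are therefore separated by switching costs.
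\end{abstract}

\section{Introduction}

Many problems in online learning are instances of one repeated game. A randomized player has a set $\Acal$ of $K$ actions, and an adversary has a set $\Zcal$ of $n$ outcomes. On round $t$ the player draws an action $X_t$, and then the outcome $z_t$ is announced. This is \emph{full-information feedback}. We abbreviate $X_1,\dots,X_t$ to $X_{1:t}$ and write $e_x$ for a standard basis vector. The play is recorded by the $K\times n$ \emph{count matrices}
\[
M_t=\sum_{s=1}^t e_{X_s}e_{z_s}^\top ,\qquad t=1,\dots,T .
\]
The player wants to minimize a function of these counts. We call a function $\Psi$ on sequences of real $K\times n$ matrices an \emph{objective} if
\begin{equation}\label{eq:lip}
\bigl|\Psi(M_{1:T})-\Psi(M'_{1:T})\bigr|\le\max_{t\le T}\|M_t-M'_t\|_1 ,
\end{equation}
where $\|\cdot\|_1$ is the sum of the absolute values of the entries. Other Lipschitz constants are handled by rescaling.

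The best known objective is the \emph{regret} $\sum_t\ell(X_t,z_t)-\min_x\sum_t\ell(x,z_t)$ for a loss $\ell$ with values in $[0,1]$. A much larger family comes from \emph{approachability}. Here we have a vector payoff $u:\Acal\times\Zcal\to\R^d$, extended bilinearly to distributions, and a closed convex set $\Ccal$. The objective is the Euclidean distance $\dist\bigl(\sum_tu(X_t,z_t),T\Ccal\bigr)$. Blackwell's theorem \cite{Blackwell} assumes that
\begin{equation}\label{eq:blackwell}
\text{for every distribution $q$ on $\Zcal$ there is a distribution $p$ on $\Acal$ with } u(p,q)\in\Ccal .
\end{equation}
It concludes that the player can keep the expected distance at $\Ocal(\sqrt T)$, with a constant that depends only on $\max\|u\|_2$. This covers swap regret, calibration on a fixed grid, learning under constraints \cite{MTY}, and global costs such as load balancing \cite{EKMM}. Definition (\ref{eq:lip}) also admits nonconvex objectives, as in weak approachability \cite{Vieille}, and objectives that depend on the whole path, such as the largest regret on any interval.

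We compare two adversaries. The first is the classical one. He may choose $z_t$ as a randomized function of $X_{1:t-1}$, and he lets the player switch for free. The value of an objective against him is
\[
V_T(\Psi)=\inf_{\text{player}}\ \sup_{\text{adaptive adversary}}\E\bigl[\Psi(M_{1:T})\bigr].
\]
The second is the \emph{oblivious adversary with switching costs} studied by Cesa-Bianchi, Dekel and Shamir \cite{CDS}. He fixes $z_{1:T}$ in advance and charges $\lambda$ for each of the $S_T=\sum_{t\ge2}\Ind{X_t\ne X_{t-1}}$ switches:
\[
V^\lambda_T(\Psi)=\inf_{\text{player}}\ \max_{z_{1:T}}\ \E\bigl[\Psi(M_{1:T})+\lambda S_T\bigr].
\]
An adversary with both powers would force linear regret, by always penalizing the previous action.

For example, consider a base station that serves one user at a time while channel conditions vary arbitrarily. It should respect a power budget, keep every backlog short, and divide throughput fairly. These requirements are functions of the counts, but they do not form a single additive loss. Retuning to another user takes time, which is a switching cost. We ask how much of what the station could guarantee with free retuning is lost to this cost. In general, how much larger than $V_T(\Psi)$ can $V_T^\lambda(\Psi)$ be?

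\subsection{The Current State of the Art}

For the regret, switching costs are well understood. With full information, the algorithms of \cite{KV,GVW,DLN} attain $\Ocal(\sqrt T)$ in expectation. Altschuler and Talwar \cite{AT} obtained this rate with high probability, and Daniely and Mansour \cite{DM} obtained comparable bounds on the expected regret on every interval. With bandit feedback the exponent is $2/3$. This was shown for drifting losses in \cite{CDS} and for bounded losses in \cite{DDKP}. Gan \cite{Gan} recently found the exact order $(T/\log T)^{2/3}$, and \cite{graphs} characterizes the regret for all feedback graphs.

Less is known for other objectives. The discussion in \cite{CDS} asks whether its results hold with high probability, and whether they extend to shifting and swap regret. The only general method we know is \emph{blocking} \cite{MOSW,ADT}, which holds each action for $\tau$ rounds. Applied to Blackwell's strategy, it gives distance $\Ocal(\sqrt{\tau T})$ with $T/\tau$ switches, hence $\Ocal(T^{2/3})$ in total.

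There are two obstacles to doing better. First, approachability reduces to regret minimization over a set of directions \cite{ABH}, but the action that answers a direction may depend on it discontinuously. A slowly moving direction therefore need not give a slowly moving action. Nor can one choose the direction by a randomized lazy algorithm, since the losses fed to that algorithm would depend on its own random choices. Second, the lazy sampling of \cite{KV,GVW} preserves only the marginal law of each $X_t$. If this law is constant, the sampler never switches, and the counts can be $\Omega(T)$ away from their mean. For swap regret the first obstacle can be removed with the stability argument of Chen and Peng \cite{CP}. The second remains whenever the swap function is chosen after the actions are realized.

\subsection{Our Contribution}

\begin{table}[t]
\centering
\begin{tabular}{|c||c|c|c|c|}
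\hline
&regret&swap regret&approachability,&approachability,\\
&&&fixed game&game of size $\Ocal(\log^2T)$\\
\hline\hline
\rule{0pt}{3ex}$\tO$&$\sqrt T$&$T^{2/3}\to\boldsymbol{\sqrt T}$&$T^{2/3}\to\boldsymbol{\sqrt T}$&$T^{2/3}$\\
\hline
\rule{0pt}{3ex}$\Omega$&$\sqrt T$&$\sqrt T$&$\sqrt T$&$\sqrt T\to\boldsymbol{T^{2/3-\gamma}}$\\
\hline
\end{tabular}
\caption{Worst-case rates with full information and unit switching costs. Objectives are evaluated on the realized actions. New bounds are in bold, and $\gamma>0$ is arbitrary.}
\label{tbl}
\end{table}

We prove the following results (see Table~\ref{tbl}).
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, is that for all $K$ and $n$, every objective, and all $1\le\lambda\le T$,
\[
V_T^\lambda(\Psi)\le V_T(\Psi)+\tO\bigl(\sqrt{\lambda T}\bigr).
\]
The hidden constant and the power of $\log T$ depend only on $K$ and $n$. The proof converts any strategy into one that rarely switches, and the conversion does not use $\Psi$. The dependence on $\lambda$ and $T$ is optimal up to the logarithms.
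\item We characterize the convex sets that are approachable when the payoff depends on a bounded number of past actions. Each of them is approachable at the rate $\tO(\sqrt T)$ (Theorem~\ref{thm:memory}).
\item No bound that is polynomial in $K$, $n$ and $\log T$ can improve the exponent $2/3$ of blocking, even for approaching a quadrant of the plane (Theorem~\ref{thm:lower}).
\item For swap regret with $k$ shifts we give a high-probability bound of $\tO\bigl(K\sqrt{\lambda(k+1)T}\bigr)$, switching costs included (Theorem~\ref{thm:swap}). This answers the two questions of \cite{CDS} mentioned above in the case of full information.
\end{itemize}

Thus the $\sqrt T$ rate with switching costs is a property of full information in finite games, and does not depend on the form of the regret. The mild dependence on the size of the game does depend on it. In this quantitative sense, the equivalence between approachability and regret minimization \cite{ABH} fails under switching costs.

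The proofs borrow several ideas. Choosing a direction and answering it with a minimax action is the scheme of \cite{Blackwell,ABH}. Our regularizer is assembled from the spectral hypentropy of Ghai, Hazan and Singer \cite{GHS}. Gan \cite{Gan} uses loss-dependent detours inside a block to cancel the correlation terms created by blocking, and our perturbation inside a block has the same purpose. Following a simulated game is the guide method of Krasovskii and Subbotin \cite{KS}, which has close relatives in \cite{FKT,BS}. Our sampler is in the spirit of the coupling in \cite{KV} and of random walks designed to preserve a smooth law \cite{LSS,BFR}. The main new ingredient is Lemma~\ref{lem:epoch}, a second-order form of Blackwell's condition that a slowly moving player can always satisfy.

\section{Lower Bounds}

We begin with two limits on what a general theorem can say.

\subsection{$\Omega(\sqrt{\lambda T})$ with Two Actions}

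This bound is standard (see \cite{AT}). Let $\Acal=\Zcal=\{0,1\}$, let $\Psi$ be the regret for the loss $\Ind{x\ne z}$, and let $1\le\lambda\le T$. Cut the rounds into intervals of length $\lfloor\lambda\rfloor$, the last possibly shorter, and use one fair coin as the outcome throughout each interval. With probability $1/2$ the player's first action in an interval is wrong. He then pays at least the length of the interval, in losses or for a switch. His expected total is therefore at least $T/2$, while the better action has expected loss $T/2-\Omega(\sqrt{\lambda T})$. Hence $V^\lambda_T(\Psi)=\Omega(\sqrt{\lambda T})$, although $V_T(\Psi)=\Ocal(\sqrt T)$.

\subsection{$\Omega(T^{2/3-\gamma})$ with Polylogarithmically Many Actions}

We write $\ip AB=\tr(A^\top B)$. The next theorem concerns a player who must keep two cumulative payoffs small at once.

\begin{theorem}\label{thm:lower}
For every $\gamma>0$ there is a constant $C_\gamma$ such that the following holds for all sufficiently large $T$. There are $K,n\le C_\gamma\log^2T$ and matrices $\Theta_0,\Theta_1\in[-1,1]^{K\times n}$ for which $\Psi(M_{1:T})=\max\{\ip{\Theta_0}{M_T},\ip{\Theta_1}{M_T}\}$ satisfies
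\[
V_T(\Psi)=\Ocal(\sqrt T)\qquad\text{and}\qquad V^1_T(\Psi)\ge T^{2/3-\gamma}.
\]
The constant in the first bound is absolute.
\end{theorem}

In particular, the factor that multiplies $\sqrt T$ in a general bound must sometimes be $\exp\bigl(\Omega(\sqrt{K+n})\bigr)$.

We outline the construction here and prove the theorem in Appendix~\ref{app:lower}. Let $\Theta_\theta=(1-\theta)\Theta_0+\theta\Theta_1$. A distribution over actions will encode the first $L=\Ocal(\log T)$ digits of a number in a large base $b$. A player who encodes $\theta$ has payoff zero in the game $\Theta_\theta$ against every outcome, which gives Blackwell's condition. On the other hand, for a large set of values of $\theta$, the adversary can keep the payoff nonnegative and charge about $(9b)^{-L}$ per round for an error in a low-order digit. He lets $\theta$ perform a martingale on this set, so that the objective dominates the sum of these charges in expectation. The martingale lasts about $(b^2/3)^L$ steps, and every step forces the player to change a digit or pay. The total cost is about $(b^2/3)^L$ over about $(3b^3)^L$ rounds.

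\section{Upper Bounds}

We deal with the two obstacles in turn. We first find slowly changing \emph{distributions} that solve any approachability problem. We then sample from them with few switches, and pass from approachability to arbitrary objectives. Complete proofs are in Appendix~\ref{app:upper}.

Let $\tau$ be a positive integer, and divide the rounds into \emph{epochs} of length $\tau$. A sequence $p_1,p_2,\dots$ of distributions on $\Acal$ is \emph{$\tau$-slow} if its entries are positive and
\[
p_{t+1}(x)\ge(1-3/\tau)\,p_t(x)\qquad\text{for all $x$, whenever $t$ and $t+1$ lie in the same epoch.}
\]

\subsection{$\tO(\sqrt T)$ for Approachability with Slow Distributions}\label{sec:slow}

Call a matrix $\Theta\in[-1,1]^{K\times n}$ \emph{safe} if some distribution $p^*$ on $\Acal$ has $\Theta^\top p^*\le0$ in every coordinate. Let $\Wcal$ be a nonempty compact convex set of safe matrices. Our goal is to keep $\sum_tp_t^\top\Theta e_{z_t}$ small for all $\Theta\in\Wcal$ simultaneously.

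Let $N=K+n$ and $\tau\ge2$. For a $K\times n$ matrix $\Theta$ and an $N\times n$ matrix $G$, define
\[
\Theta^+=\begin{pmatrix}\Theta\\ I_n\end{pmatrix},\qquad
H(G)=\tr\,h\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad
h(a)=a\arsinh(\tau a)-\sqrt{a^2+\tau^{-2}},
\]
where $h$ acts on eigenvalues. Since $h$ is smooth and convex, so is $H$. Let $\Dcal$ be the set of diagonal $N\times N$ matrices whose diagonal entries are integer powers of two in $\bigl(\frac1{2K\tau},2\bigr]$. Our regularizer is
\[
\Rcal(\Theta)=\sum_{D\in\Dcal}H(D\Theta^+).
\]
We write $B_f(a',a)=f(a')-f(a)-\ip{\nabla f(a)}{a'-a}$ for the Bregman divergence of a function $f$.

At the start of an epoch, let $Y$ be the sum of $p_te_{z_t}^\top$ over all previous rounds. The player proceeds as follows.
\begin{enumerate}
\item He chooses $\Theta\in\Wcal$ that maximizes $\ip\Theta Y-50N\tau\,\Rcal(\Theta)$, and a distribution $p^*$ with $\Theta^\top p^*\le0$.
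\item He sets
\[
p=\Bigl(1-\frac1\tau\Bigr)p^*+\frac1{K\tau}\one,\qquad s=\frac2\tau\one-\Theta^\top p .
\]
The vector $(p,s)\in\R^N$ has entries in $[\frac1{K\tau},2]$. Rounding them down to powers of two gives the diagonal of a matrix $D\in\Dcal$. Let $y=D^{-1}(p,s)\in[1,2)^N$ and $\bar d=(D_{11},\dots,D_{KK},0,\dots,0)\in\R^N$.
\item He computes a polar decomposition $G=UP$ of $G=D\Theta^+$, with $U^\top U=I_n$ and $P=(G^\top G)^{1/2}$.
\item Number the rounds of the epoch $t=1,\dots,\tau$, and let $Q_t=\frac1\tau\sum_{i\le t}e_{z_i}$. On round $t$ he sets
\[
w_t=\frac{2-t/\tau}{8},\qquad \xi_t=-w_tUQ_{t-1},\qquad v_t=(1-\bar d^\top\xi_t)\,y+\xi_t ,
\]
and takes $p_t$ to be the first $K$ coordinates of $Dv_t$.
\end{enumerate}

\begin{lemma}\label{lem:epoch}
The vectors $p_1,\dots,p_\tau$ form a $\tau$-slow sequence of distributions. For all outcomes $z_{1:\tau}$ and every real $K\times n$ matrix $\Theta'$,
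\[
\sum_{t=1}^\tau p_t^\top\Theta'e_{z_t}\le50N\tau\,B_\Rcal(\Theta',\Theta)+4 .
\]
\end{lemma}

A player who holds $p^*$ throughout the epoch may lose an amount linear in $\Theta'-\Theta$, and this is the source of the $T^{2/3}$ rate of blocking. The lemma removes the linear term. The perturbation $\xi_t$ follows the outcomes of the current epoch. Because of the polar factor, its effect in the game $\Theta$ telescopes to a gain, measured by the quadratic form $Q_t^\top PQ_t$. Summation by parts shows that the same gain controls the second-order term of the potential $H(D\Theta^+)$. The scaling $D$ keeps $p_t$ in the simplex. Since the right scaling is not known in advance, $\Rcal$ includes all of them.

\begin{theorem}\label{thm:slow}
This strategy is deterministic and produces a $\tau$-slow sequence. For every outcome sequence, every $t\le T$ and every $\Theta\in\Wcal$,
\[
\sum_{i=1}^tp_i^\top\Theta e_{z_i}\le200N^3\tau\bigl(\log_2(8N\tau)\bigr)^{N+1}+\frac{4T}\tau .
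\]
\end{theorem}

\subsection{$\tO(\sqrt T)$ with Switching Costs and Arbitrary Objectives}\label{sec:main}

The next lemma samples from a slow sequence with few switches, while keeping nearly the concentration of independent sampling. We write $u_t(p)=\sum_xp(x)u_t(x)$.

\begin{lemma}\label{lem:round}
Fix a $\tau$-slow sequence $p_{1:T}$ and maps $u_t:\Acal\to[0,1]^d$ with $\|u_t(x)\|_1\le r$, where $r>0$. Suppose that $p_t$ is revealed before round $t$, and $u_t$ after it. Let $\delta\in(0,1)$ and $\Lambda=\ln(5dT/\delta)$. There is an online sampler such that, with probability at least $1-\delta$,
\[
S_T\le\frac{10T}\tau+\Lambda\qquad\text{and}\qquad
\max_{t\le T}\Bigl\|\sum_{i=1}^t\bigl(u_i(X_i)-u_i(p_i)\bigr)\Bigr\|_\infty\le2r\tau\Lambda+\sqrt{T\Lambda}.
\]
\end{lemma}

The sampler adds Laplace noise, once, to the running sum of the vectors $u_t(X_t)$. It then switches just often enough to make the next action independent of the noisy sum. At each time the noisy sum therefore has exactly the law it would have under independent sampling. Few switches are needed, because the noisy sum says little about the current action.

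Now let $\sigma$ be any player strategy. We run $\sigma$ in a simulated game, with actions $X'_t$ and with outcomes $z'_t$ that we choose. To keep the two games close, we use an auxiliary game whose actions are the pairs $(x,z')\in\Acal\times\Zcal$ and whose outcomes are the pairs $(x',z)\in\Acal\times\Zcal$. Let $\Wcal$ consist of the matrices
\begin{equation}\label{eq:aux}
\Theta\bigl((x,z'),(x',z)\bigr)=\tfrac12\bigl(\theta(x,z)-\theta(x',z')\bigr),\qquad\theta\in[-1,1]^{K\times n}.
\end{equation}
These matrices are skew-symmetric, so they are safe by the minimax theorem. On round $t$, the strategy of Section~\ref{sec:slow} outputs a distribution on $\Acal\times\Zcal$, with marginals $p_t$ and $q_t$. The player then does the following.
\begin{enumerate}
\item He draws the real action $X_t$ with the sampler of Lemma~\ref{lem:round}, applied to $p_t$ and $u_t(x)=e_xe_{z_t}^\top$.
\item He obtains $X'_t$ from $\sigma$, independently draws $z'_t\sim q_t$, and reports $z'_t$ to $\sigma$.
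\item He observes $z_t$ and reports the outcome $(X'_t,z_t)$ to the auxiliary game.
\end{enumerate}
For fixed $z_{1:T}$, the simulated game is an ordinary play of $\sigma$ against an adaptive adversary. Let $M'_{1:T}$ be its count matrices.

\begin{theorem}\label{thm:main}
For all $K$ and $n$ there is a constant $C$ with the following property. For every strategy $\sigma$, all $2\le\tau\le T$, every $\delta\in(0,1)$ and every fixed $z_{1:T}$, with probability at least $1-\delta$,
\[
S_T\le C\Bigl(\frac T\tau+\log\frac T\delta\Bigr),\qquad
\max_{t\le T}\|M_t-M'_t\|_1\le C\Bigl(\tau(\log T)^{2Kn+1}+\tau\log\frac T\delta+\frac T\tau\Bigr).
\]
Consequently, for every objective $\Psi$, every $T\ge2$ and all $1\le\lambda\le T$,
\[
V^\lambda_T(\Psi)\le V_T(\Psi)+C\sqrt{\lambda T}\,(\log T)^{2Kn+1}.
\]
If $\Psi$ is convex, then $V_T(\Psi)$ can be replaced by the oblivious value $V_T^0(\Psi)$.
\end{theorem}

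In particular, under condition (\ref{eq:blackwell}) the player can keep the distance to $T\Ccal$ at $\tO(\sqrt T)$ with $\Ocal(\sqrt T)$ switches, with probability at least $1-1/T$.

\subsection{$\tO(\sqrt T)$ for Approachability with Bounded Memory}

A switching cost is one way in which the environment can react to past actions according to a known rule. More generally, fix $m\ge1$ and a known function $u:\Acal^{m+1}\times\Zcal\to\R^d$. Let the payoff on round $t$ be $u(X_{t-m:t},z_t)$, with the actions before round $1$ fixed arbitrarily. The outcomes are still oblivious and observed. In the terminology of \cite{CDS}, this is a deterministically adaptive adversary with bounded memory. Here it may be essential to switch often, for instance to alternate between two actions.

Let $\Mcal$ be the set of distributions on $\Acal^{m+1}$ under which the first $m$ coordinates and the last $m$ coordinates have the same law.

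\begin{theorem}\label{thm:memory}
Fix $u$ and a nonempty closed convex set $\Ccal$. If for every distribution $q$ on $\Zcal$ some $\mu\in\Mcal$ has $u(\mu,q)\in\Ccal$, then
\[
\inf_{\text{player}}\ \max_{z_{1:T}}\ \E\,\dist\Bigl(\sum_{t=1}^Tu(X_{t-m:t},z_t),\,T\Ccal\Bigr)=\tO(\sqrt T).
\]
Otherwise this quantity is $\Omega(T)$.
\end{theorem}

The proof treats periodic action sequences as the actions of a game without memory, and uses Theorem~\ref{thm:main} to move between them rarely.

\subsection{$\tO(K\sqrt T)$ for Swap Regret and Shifting Regret}

Finally, let the outcomes be arbitrary loss functions $\ell_t:\Acal\to[0,1]$, fixed in advance and observed after each round. The \emph{swap regret with $k$ shifts} is the random variable
\[
R^k_T=\max_{\phi_{1:T}}\sum_{t=1}^T\bigl(\ell_t(X_t)-\ell_t(\phi_t(X_t))\bigr),
\]
where $\phi_{1:T}$ ranges over the sequences of maps $\Acal\to\Acal$ that change at most $k$ times. The case $k=0$ is swap regret, and restricting to constant maps gives shifting regret.

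\begin{theorem}\label{thm:swap}
For all $K,T\ge2$, $0\le k<T$, $\lambda\ge1$ and $\delta\in(0,1)$, there is a strategy such that on every fixed loss sequence, with probability at least $1-\delta$,
\[
R^k_T+\lambda S_T=\Ocal\Bigl(K\sqrt{\lambda(k+1)T\log(KT/\delta)}\Bigr).
\]
The constant is absolute.
\end{theorem}

Here we do not need Theorem~\ref{thm:slow}. The stationary distributions used in the reductions of \cite{BM,SL} are already slow, by the tree argument of \cite{CP}, so Lemma~\ref{lem:round} applies directly.

\section{Discussion}

In a fixed finite game with full information, switching costs add $\tO(\sqrt T)$ to the value of any objective. The favorable side of the contrast between full information and bandit feedback, found in \cite{CDS} for the regret, thus holds in general. Once the game may grow even polylogarithmically with $T$, the exponent $2/3$ returns under full information.

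Several questions remain. We do not know whether the logarithms in Theorem~\ref{thm:main} are needed for a fixed game. The worst-case dependence on the size of the game is superpolynomial, but our upper and lower bounds on it do not match. It would be useful to have a structural condition on an objective that makes this dependence polynomial, as it is for swap regret. For swap regret itself, $\Ocal(\sqrt{KT\log K})$ is attainable when switching is free \cite{BM}, and we do not know whether the extra factor $\sqrt K$ in Theorem~\ref{thm:swap} is necessary. Finally, we have made no attempt to optimize running time.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a multiple $b\ge12$ of $6$ so large that $\rho=\log(b^2/3)/\log(3b^3)>2/3-\gamma$. Let $L$ be the largest integer with $L^2(3b^3)^{L-1}\le T$, and let $k=L-1$. A \emph{digit} is an element of $\{0,\dots,b\}$.

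\paragraph{The game.}
An action is a tuple $(i,j,a,a')$, where $i,j\in\{1,\dots,L\}$ and $a,a'$ are digits, with $a=a'$ if $i=j$. For a distribution $p$ on actions, put $\mu_{ij}(a,a')=L^2p(i,j,a,a')$, which is zero for tuples that are not actions, and put $\mu_j(a)=\mu_{jj}(a,a)$. Let $v(p)$ be the largest absolute value among the quantities
\begin{equation}\label{eq:audit}
\sum_a\mu_j(a)-1,\qquad\sum_{a'}\mu_{ij}(a,a')-\mu_i(a),\qquad\sum_a\mu_{ij}(a,a')-\mu_j(a'),
\end{equation}
over all values of the free indices. Each of these quantities is $L^2$ times the $p$-mean of a function of the action with values in $[-1,1]$.

There are two kinds of outcomes. For each quantity in (\ref{eq:audit}) and each sign there is an \emph{audit}. Its column in $\Theta_\theta$ is the corresponding function multiplied by that sign, for every $\theta\in[0,1]$. Thus some audit has expected payoff $v(p)/L^2$. For each $j\le k$ and each digit $c$ there is a \emph{test} $(j,c)$. Its payoff at the action $(i,j,a,a')$ is
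\[
\sgn(c-a')\bigl(\theta\,\Ind{i=j}-b^{-i}a\bigr)\in[-1,1],
\]
where $\sgn(0)=0$, and its payoff is zero at actions whose second index is not $j$. The matrix $\Theta_\theta$ is affine in $\theta$. Both $K$ and $n$ are $\Ocal(b^2L^2)$, which is at most $C_\gamma\log^2T$.

\paragraph{The upper bound.}
Given $\theta\in[0,1]$, choose digits $a_1,\dots,a_k$ and a random digit $a_L\in\{0,b\}$ with $\E\sum_ib^{-i}a_i=\theta$. Play $(i,j,a_i,a_j)$ with $(i,j)$ uniform. All the quantities (\ref{eq:audit}) vanish, and the test $(j,c)$ has expected payoff $L^{-2}\sgn(c-a_j)(\theta-\E\sum_ib^{-i}a_i)=0$. So every $\Theta_\theta$ is safe. For each $q$, the minimax theorem gives $\min_p\max_\theta p^\top\Theta_\theta q\le0$. This is condition (\ref{eq:blackwell}) for the payoff $(\Theta_0,\Theta_1)\in[-1,1]^2$ and the nonpositive quadrant. Since $\Psi$ is at most the distance to that quadrant, $V_T(\Psi)=\Ocal(\sqrt T)$.

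\paragraph{Charging for a wrong digit.}
Let $\Ecal\subset(0,1)$ be the set of numbers $\theta=\sum_{i=1}^Lb^{-i}c_i$ with $c_1,\dots,c_k\in\{b/3,\dots,2b/3\}$ and $c_L=b/2$. Fix $\theta\in\Ecal$ and a distribution $p$. Write $v=v(p)$ and
\[
d_i=\sum_a\mu_i(a)|c_i-a|,\qquad I_{ij}=\sum_{a,a'}\mu_{ij}(a,a')\sgn(c_j-a')(c_i-a).
\]
Let $F_j$ be $L^2$ times the expected payoff of the test $(j,c_j)$ in $\Theta_\theta$. We expand $\theta$ in its digits and use the third family in (\ref{eq:audit}) to get
\[
F_j=\sum_{a'}\sgn(c_j-a')\Bigl(\theta\mu_j(a')-\sum_ib^{-i}\sum_aa\,\mu_{ij}(a,a')\Bigr)\ge\sum_ib^{-i}I_{ij}-(b+1)v .
\]
We have $I_{jj}=d_j$. For $i<j$, the second family gives $I_{ij}\ge-d_i-b^2v$. For $i>j$, the third family and the bound $|c_i-a|\le2b/3$ give $I_{ij}\ge-\frac{2b}3d_j-b^2v$. Since $\frac{2b}3\sum_{i>j}b^{-i}\le\frac34b^{-j}$ and $\frac{b^2}{b-1}+b+1\le3b$, it follows that
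\[
F_j\ge\tfrac14b^{-j}d_j-\sum_{i<j}b^{-i}d_i-3bv .
\]
Using $\sum_{j>i}9^{-j}\le9^{-i}/8$, we obtain
\[
\sum_{j=1}^k9^{-j}F_j\ge\frac18\sum_{j=1}^k(9b)^{-j}d_j-\frac{3b}8v .
\]
Let $q(p,\theta)$ be the distribution that selects the test $(j,c_j)$ with probability $9^{-j}/b$ for each $j\le k$, and otherwise selects an audit with payoff $v/L^2$. The audit has probability at least $7/8$. Therefore
\begin{equation}\label{eq:charge}
p^\top\Theta_\theta\,q(p,\theta)\ge\kappa\,\varepsilon(p,\theta),\qquad\text{where}\quad\varepsilon(p,\theta)=d_k+v\ge0,\quad\kappa=\frac1{8bL^2(9b)^k}.
\end{equation}
If $\varepsilon(p,\theta)<1/3$, then $\mu_k(c_k)\ge1-v-d_k>2/3$, and $\mu_k(c)<1/3$ for all $c\ne c_k$. Hence:
\begin{itemize}
\item[$(*)$] If $\theta,\theta'\in\Ecal$ have different $k$-th digits, and $\varepsilon(p,\theta)$ and $\varepsilon(p',\theta')$ are both below $1/3$, then $|p(x)-p'(x)|\ge1/(3L^2)$ for some action $x$.
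\end{itemize}

\paragraph{A long martingale.}
The set $\Ecal$ is symmetric about the point $\bar\theta$ whose digits all equal $b/2$. Consecutive points of $\Ecal$ have different $k$-th digits, and each point has a neighbor at distance $b^{-k}$. Start a walk at $\bar\theta$. At each step it moves to one of its two neighbors in $\Ecal$, with the probabilities that make it a martingale, and it stops at the two extreme points $\bar\theta\pm r$.

Let $\varphi(\theta)=\sum_{x\in\Ecal}(|\theta-x|-|\bar\theta-x|)$, which is nonnegative by symmetry. A step from a point whose neighbors are at distances $g_-$ and $g_+$ increases the mean of $\varphi$ by $2g_-g_+/(g_-+g_+)\le2b^{-k}$. At an extreme point, symmetry gives $\varphi=\sum_x(r-|x-\bar\theta|)$. Every term of this sum is nonnegative, and it is at least $1/6$ if the first digit of $x$ is $b/2$. So $\varphi\ge\frac16(b/3)^{k-1}$ at the extreme points. By Markov's inequality, with probability at least $1/2$ the walk has not stopped after
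\[
J=\bigl\lfloor(b^2/3)^k/(8b)\bigr\rfloor
\]
steps.

\paragraph{The lower bound.}
Fix a player, and let $p_t$ be the law of $X_t$ when the first outcomes are $z_{1:t-1}$. This is a deterministic function of $z_{1:t-1}$. Form $J$ phases of $1/\kappa$ rounds each, which is possible because $J/\kappa\le L^2(3b^3)^k\le T$. The walk takes one step between consecutive phases and stays fixed at all other times. Let $\theta_t$ be its position on round $t$, and draw $z_t\sim q(p_t,\theta_t)$. This procedure does not use the player's coins, so it defines a distribution over oblivious sequences.

The matrix $\Theta_\theta$ is affine in $\theta$, and $\E[\theta_T\mid\theta_{1:t},z_{1:t}]=\theta_t$. By (\ref{eq:charge}),
\[
\E\Psi\ge\E\sum_tp_t^\top\Theta_{\theta_T}e_{z_t}=\E\sum_tp_t^\top\Theta_{\theta_t}q(p_t,\theta_t)\ge\kappa\,\E\sum_t\varepsilon(p_t,\theta_t).
\]
Now condition on $\theta_{1:T}$ and $z_{1:T}$, and suppose that the walk has not stopped. Consider $\lfloor J/2\rfloor$ disjoint pairs of consecutive phases. If $\varepsilon(p_t,\theta_t)\ge1/3$ throughout one phase of a pair, then the pair contributes at least $1/3$ to $\kappa\sum_t\varepsilon(p_t,\theta_t)$. Otherwise $(*)$ gives rounds $t,t'$ in the pair with $\Pr(X_t\ne X_{t'})\ge1/(3L^2)$, so the pair contributes at least $1/(3L^2)$ to the expected number of switches. Hence
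\[
\E[\Psi+S_T]\ge\frac{\lfloor J/2\rfloor}{6L^2}=T^{\rho-o(1)} .
\]
Some fixed sequence $z_{1:T}$ achieves this bound, which exceeds $T^{2/3-\gamma}$ for large $T$. \qed

\section{Proofs of Upper Bounds}\label{app:upper}

Unmarked vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. We first record a local bound for $H$. Its proof follows the usual analysis of matrix exponential weights.

\begin{lemma}\label{lem:matrix}
Let $G,G',Z$ be $N\times n$ matrices with $\|Z\|_F\le1$. Let $P=(G^\top G)^{1/2}$ and $\widehat P=(GG^\top)^{1/2}$. Then
\[
2\ip{G'-G}Z\le B_H(G',G)+\tr(Z^\top\widehat PZ)+\tr(ZPZ^\top)+\frac2\tau\|Z\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $A,A',E$ be the symmetric dilations of $G,G',Z$, as in the definition of $H$. The convex conjugate of $h$ is $\tau^{-1}\cosh$. For all symmetric $A_1$ and $A_2$ we have
\[
\tr(A_1A_2)\le\tr h(A_1)+\tau^{-1}\tr\cosh A_2 ,
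\]
with equality if $A_2=h'(A_1)$. Indeed, $\tr(A_1A_2)$ is a sum of products of eigenvalues with doubly stochastic weights, and the scalar Fenchel inequality applies to each product. Put $F=h'(A)=\arsinh(\tau A)$. The inequality for $(A',F+E)$ and the equality for $(A,F)$ give
\begin{equation}\label{eq:fenchel}
\ip{A'-A}E\le B_H(G',G)+\tau^{-1}\tr\bigl(\cosh(F+E)-\cosh F\bigr)-\ip AE .
\end{equation}
The Golden--Thompson inequality states that $\tr e^{A_1+A_2}\le\tr(e^{A_1}e^{A_2})$ for symmetric matrices \cite{Bhatia}. The eigenvalues of $E$ lie in $[-1,1]$, so $e^{\pm E}\preceq I\pm E+E^2$. Therefore
\[
\tr\cosh(F+E)\le\tr\cosh F+\tr(E\sinh F)+\tr(E^2\cosh F).
\]
Here $\tau^{-1}\sinh F=A$ and $\tau^{-1}\cosh F=(A^2+\tau^{-2}I)^{1/2}\preceq|A|+\tau^{-1}I$. So the right-hand side of (\ref{eq:fenchel}) is at most $B_H(G',G)+\tr\bigl(E^2(|A|+\tau^{-1}I)\bigr)$. Finally, $|A|=\mathrm{diag}(\widehat P,P)$, $E^2=\mathrm{diag}(ZZ^\top,Z^\top Z)$, and $\ip{A'-A}E=2\ip{G'-G}Z$.
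\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
\emph{Step 1: the distributions are slow.}
Let $\alpha_t=1-\bar d^\top\xi_t$. We have $\|Q_t\|\le1$, $\|\bar d\|_1\le1$, $w_t\in[\frac18,\frac14]$ and $w_t-w_{t+1}=\frac1{8\tau}$. Hence $\|\xi_t\|\le\frac14$ and $\|\xi_{t+1}-\xi_t\|\le\frac3{8\tau}$, which gives
\begin{equation}\label{eq:v}
\alpha_t\in[\tfrac34,\tfrac54],\qquad v_t\in[\tfrac12,3]^N,\qquad\|v_{t+1}-v_t\|_\infty\le\frac9{8\tau}.
\end{equation}
Write $Dv_t=(p_t,s_t)$. Both parts are positive, and the entries of $p_t$ sum to $\alpha_t+\bar d^\top\xi_t=1$. By (\ref{eq:v}), $v_{t+1}\ge(1-3/\tau)v_t$, so the sequence is $\tau$-slow.

\emph{Step 2: a gain in the game $\Theta$.}
Define
\[
g_t=Q_t^\top PQ_t\ge0,\qquad\Gamma=g_\tau+\frac1\tau\sum_{t<\tau}g_t,\qquad\bar Y=\frac1\tau\sum_{t=1}^\tau p_te_{z_t}^\top .
\]
By construction, $G^\top y=\Theta^\top p+s=\frac2\tau\one$ and $G^\top\xi_t=-w_tPQ_{t-1}$. Since $s_t\ge0$,
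\[
p_t^\top\Theta e_{z_t}\le v_t^\top Ge_{z_t}=\frac{2\alpha_t}\tau-w_tQ_{t-1}^\top Pe_{z_t}.
\]
Each column of $G$ has norm at most $\sqrt{1+4}\le3$, so $e_z^\top Pe_z\le\|Pe_z\|=\|Ge_z\|\le3$. Expanding $g_t$ then gives
\[
\frac1\tau Q_{t-1}^\top Pe_{z_t}\ge\frac{g_t-g_{t-1}}2-\frac3{2\tau^2}.
\]
As $g_0=0$, summation by parts gives $\sum_tw_t(g_t-g_{t-1})=\Gamma/8$. We conclude that
\begin{equation}\label{eq:gain}
\ip\Theta{\bar Y}\le\frac5{2\tau}+\frac3{8\tau}-\frac\Gamma{16}\le\frac3\tau-\frac\Gamma{16}.
\end{equation}

\emph{Step 3: the gain controls the second-order terms.}
Let $Z=\frac1\tau\sum_tv_te_{z_t}^\top$, so that $\|Z\|_F\le3\sqrt N$. Let $\widehat P=(GG^\top)^{1/2}=UPU^\top$. We have
\[
\xi_t^\top\widehat P\xi_t=w_t^2g_{t-1}\le\frac{g_{t-1}}{16},\qquad y^\top\widehat Py\le\|y\|\,\|G^\top y\|\le\frac{4N}\tau .
\]
By convexity of the squared norm,
\begin{equation}\label{eq:left}
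\tr(Z^\top\widehat PZ)\le\frac1\tau\sum_tv_t^\top\widehat Pv_t\le\frac2\tau\sum_t\bigl(\alpha_t^2\,y^\top\widehat Py+\xi_t^\top\widehat P\xi_t\bigr)\le\frac{13N}\tau+\frac\Gamma8 .
\end{equation}
For the other term we sum by parts:
\[
Z=\sum_tv_t(Q_t-Q_{t-1})^\top=v_\tau Q_\tau^\top-\sum_{t<\tau}(v_{t+1}-v_t)Q_t^\top .
\]
The triangle inequality, (\ref{eq:v}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:right}
\tr(ZPZ^\top)=\|ZP^{1/2}\|_F^2\le N\Bigl(3\sqrt{g_\tau}+\frac9{8\tau}\sum_{t<\tau}\sqrt{g_t}\Bigr)^2\le\Bigl(9+\frac{81}{64}\Bigr)N\Gamma .
\end{equation}

\emph{Step 4: conclusion.}
Let $G'=D(\Theta')^+$. The last $n$ rows of $G'-G$ vanish, so $\ip{G'-G}Z=\ip{\Theta'-\Theta}{\bar Y}$. Also $B_H(G',G)\le B_\Rcal(\Theta',\Theta)$, because the other summands of $\Rcal$ are convex. Apply Lemma~\ref{lem:matrix} to $\eta Z$ with $\eta=1/(100N)$, and divide by $2\eta$. By (\ref{eq:left}) and (\ref{eq:right}),
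\[
\ip{\Theta'-\Theta}{\bar Y}\le50N\,B_\Rcal(\Theta',\Theta)+\frac1{200N}\Bigl(11N\Gamma+\frac{31N}\tau\Bigr).
\]
Now add (\ref{eq:gain}). Since $11/200<1/16$, the coefficient of $\Gamma$ is negative, and we obtain $\ip{\Theta'}{\bar Y}\le50N\,B_\Rcal(\Theta',\Theta)+4/\tau$. Multiplying by $\tau$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $\beta=50N\tau$ and $\Phi(Y)=\max_{\Theta\in\Wcal}\{\ip\Theta Y-\beta\Rcal(\Theta)\}$. If $\Theta$ attains the maximum, then first-order optimality gives
\[
\ip{\Theta'}Y-\beta\Rcal(\Theta')\le\Phi(Y)-\beta B_\Rcal(\Theta',\Theta)\qquad\text{for all }\Theta'\in\Wcal .
\]
Add the inequality of Lemma~\ref{lem:epoch} and maximize over $\Theta'$. This shows that $\Phi$ increases by at most $4$ in each complete epoch. An incomplete epoch adds at most $\tau$ to any payoff. Hence, for all $\Theta\in\Wcal$ and $t\le T$,
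\[
\sum_{i\le t}p_i^\top\Theta e_{z_i}\le\beta\bigl(\max_\Wcal\Rcal-\min_\Wcal\Rcal\bigr)+\frac{4T}\tau+\tau .
\]
For $\Theta\in\Wcal$ and $D\in\Dcal$, the entries of $D\Theta^+$ lie in $[-2,2]$. Its dilation therefore has at most $2N$ eigenvalues, all in $[-2N,2N]$. On this interval, $0\le h(a)-h(0)\le|a|\arsinh(\tau|a|)\le2N\ln(5N\tau)$. Moreover $|\Dcal|\le(\log_2(8K\tau))^N$. Thus
\[
\max_\Wcal\Rcal-\min_\Wcal\Rcal\le4N^2\ln(5N\tau)\bigl(\log_2(8N\tau)\bigr)^N .
\]
The stated bound follows from $\ln(5N\tau)+1\le\log_2(8N\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\rho_0$ be the probability density on $\R^d$ proportional to $\exp(-\|w\|_1/(r\tau))$. Define
\[
\rho_t(w)=\sum_xp_t(x)\rho_{t-1}(w-u_t(x)),\qquad\pi_t(x\mid w)=\frac{p_t(x)\rho_{t-1}(w-u_t(x))}{\rho_t(w)} .
\]
The sampler draws $W_0\sim\rho_0$ and $X_1\sim p_1$ independently. After round $t$ it sets $W_t=W_{t-1}+u_t(X_t)$. It keeps $X_{t+1}=X_t$ with probability $\min\{1,p_{t+1}(X_t)/\pi_t(X_t\mid W_t)\}$. Otherwise it draws $X_{t+1}$ with probabilities proportional to the positive part of $p_{t+1}-\pi_t(\cdot\mid W_t)$. This is the maximal coupling of the two distributions.

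We claim that $(W_{t-1},X_t)$ has law $\rho_{t-1}\otimes p_t$ for every $t$. This is true for $t=1$. If it holds for $t$, then $W_t$ has density $\rho_t$, and the law of $X_t$ given $W_t$ is $\pi_t(\cdot\mid W_t)$. The coupling then makes the law of $X_{t+1}$ given $W_t$ equal to $p_{t+1}$, which proves the claim.

It follows that $W_t$ has the same law as $W_0+\sum_{i\le t}u_i(\widetilde X_i)$, where $W_0$ and the $\widetilde X_i\sim p_i$ are independent. Each coordinate of $W_0$ exceeds $r\tau\Lambda$ in absolute value with probability $e^{-\Lambda}$. By Hoeffding's inequality, each coordinate of $W_t-\sum_{i\le t}u_i(p_i)$ exceeds $r\tau\Lambda+\sqrt{T\Lambda}$ in absolute value with probability at most $3e^{-\Lambda}$. Since $\sum_{i\le t}u_i(X_i)=W_t-W_0$, the deviation bound fails with probability at most $4dTe^{-\Lambda}$.

It remains to count the switches. The inequality $\rho_t(w)\le e^{\|w-w'\|_1/(r\tau)}\rho_t(w')$ holds for $t=0$, and it is preserved by translations and mixtures. So $\pi_t(x\mid w)\le e^{2/\tau}p_t(x)$ for all $w$. Inside an epoch, the probability of a switch given the entire past is therefore at most $5/\tau$. This is trivial for $\tau\le5$, and otherwise it follows from $(1-3/\tau)e^{-2/\tau}\ge1-5/\tau$. If $S'$ is the number of switches inside epochs, then $\E e^{S'}\le\exp(5(e-1)T/\tau)$. Hence $S'\le9T/\tau+\Lambda$, except with probability $e^{-\Lambda}$. There are at most $T/\tau$ further switches between epochs. The total failure probability is at most $5dTe^{-\Lambda}=\delta$.
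\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof, constants depend only on $K$ and $n$. The auxiliary game has $N=2Kn$. Its payoff on round $i$ for the matrix (\ref{eq:aux}) is $\frac12\ip\theta{p_ie_{z_i}^\top-e_{X'_i}q_i^\top}$. Theorem~\ref{thm:slow} holds for every sequence of auxiliary outcomes. Maximizing over $\theta$, we find that surely, for all $t\le T$,
\begin{equation}\label{eq:a}
\Bigl\|\sum_{i\le t}p_ie_{z_i}^\top-\sum_{i\le t}e_{X'_i}q_i^\top\Bigr\|_1=\Ocal\bigl(\tau(\log T)^{2Kn+1}+T/\tau\bigr).
\end{equation}
Let $\Lambda=\ln(10KnT/\delta)$. Given the past of the simulation and $X'_t$, the outcome $z'_t$ has law $q_t$. So each entry of $M'_t-\sum_{i\le t}e_{X'_i}q_i^\top$ is a martingale with increments in $[-1,1]$. By Azuma's inequality and a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:b}
\max_{t\le T}\Bigl\|M'_t-\sum_{i\le t}e_{X'_i}q_i^\top\Bigr\|_1\le Kn\sqrt{2T\Lambda}.
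\end{equation}
The real actions affect neither $z_{1:T}$, nor the simulation, nor the auxiliary game. We may therefore condition on the whole simulation. This fixes $p_{1:T}$ and leaves the sampler's coins untouched. The marginals of a $\tau$-slow sequence are $\tau$-slow, so Lemma~\ref{lem:round} applies with $d=Kn$ and $r=1$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:c}
S_T\le\frac{10T}\tau+\Lambda,\qquad\max_{t\le T}\Bigl\|M_t-\sum_{i\le t}p_ie_{z_i}^\top\Bigr\|_1\le Kn\bigl(2\tau\Lambda+\sqrt{T\Lambda}\bigr).
\end{equation}
The first statement follows from (\ref{eq:a})--(\ref{eq:c}) and the inequality $\sqrt{T\Lambda}\le\tau\Lambda+T/\tau$.

For the second statement, choose $\sigma$ that guarantees $V_T(\Psi)+1$ against all adaptive adversaries. Then $\E\Psi(M'_{1:T})\le V_T(\Psi)+1$. Take $\tau=\lceil\sqrt{\lambda T}\rceil$ and $\delta=T^{-2}$, and use (\ref{eq:lip}). We always have $\|M_t-M'_t\|_1\le2T$ and $\lambda S_T\le T^2$, so the failure event contributes $\Ocal(1)$ to the expectation.

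Finally, let $\Psi$ be convex. It suffices to show that $V_T(\Psi)\le V_T^0(\Psi)+\Ocal(\sqrt T)$. Take a strategy that guarantees $V_T^0(\Psi)+1$ on fixed sequences, and let $\bar p_t$ be the law of its action after the outcomes $z_{1:t-1}$. By Jensen's inequality, $\Psi$ is at most $V_T^0(\Psi)+1$ on the path $\bigl(\sum_{i\le t}\bar p_ie_{z_i}^\top\bigr)_{t\le T}$, for every $z_{1:T}$. Consider the player who samples from $\bar p_t$ with fresh coins on each round. Against any adaptive adversary, his counts differ from this path by a martingale with bounded increments. By Doob's inequality, the expected maximal difference is $\Ocal(\sqrt T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Suppose that the condition holds. Regard $(x_0,\dots,x_m)$ as an edge from $(x_0,\dots,x_{m-1})$ to $(x_1,\dots,x_m)$. Each $\mu\in\Mcal$ is a circulation in this graph, so it is a mixture of uniform distributions on simple directed cycles. The lengths of these cycles divide $J=(K^m)!$.

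Define a finite game without memory. Its actions are the $J$-periodic sequences $\mathbf x$ in $\Acal$. Its outcomes are the pairs $(z,j)$ with $z\in\Zcal$ and $j$ a residue modulo $J$, and its payoff is $u(\mathbf x_{j-m:j},z)$. Given $\mu$, draw a cycle from the mixture and repeat it periodically from a uniformly random phase. Then $\mathbf x_{j-m:j}$ has law $\mu$ for every $j$. The new game therefore satisfies (\ref{eq:blackwell}). By Blackwell's theorem and Theorem~\ref{thm:main}, it has a strategy whose expected distance and expected number of switches are both $\tO(\sqrt T)$.

Run this strategy on the outcomes $(z_t,t\bmod J)$, and on round $t$ play the $t$-th entry of the chosen sequence. The payoffs of the two games agree, except on the first $m$ rounds and on at most $m$ rounds for each switch. This proves the upper bound.

Now suppose that the condition fails for some $q$. By compactness, there is $c>0$ with $\dist(u(\mu,q),\Ccal)\ge c$ for all $\mu\in\Mcal$. Draw the outcomes independently from $q$. Then $\sum_tu(X_{t-m:t},z_t)$ differs from $\sum_tu(X_{t-m:t},q)$ by a martingale of expected norm $\Ocal(\sqrt T)$. Close $X_{1:T}$ into a cycle, and let $\widehat\mu\in\Mcal$ be the empirical distribution of its windows of length $m+1$. This changes at most $m$ windows, so $\sum_tu(X_{t-m:t},q)$ is within $\Ocal(m)$ of $Tu(\widehat\mu,q)$. The expected distance is therefore at least $cT-\Ocal(\sqrt T)$.
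\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Let $\Lambda=\ln(5K^2T(k+1)/\delta)$ and $A=(k+1)K^2\Lambda$. We must prove a bound of $\Ocal(\sqrt{\lambda AT})$. If $\lambda A>T$, a player who never switches achieves it. Otherwise, let $\tau=\lceil\sqrt{\lambda T/A}\rceil$ and $\eta=1/(2K\tau)$.

\emph{The distributions.}
Let $\mathcal F$ be the set of sequences $\phi=\phi_{1:T}$ that change at most $k$ times and are constant on each epoch. Then $\ln|\mathcal F|\le(k+1)(K\ln K+\ln T)$. Let
\[
r_t(\phi)=\sum_xp_t(x)\bigl(\ell_t(x)-\ell_t(\phi_t(x))\bigr)\in[-1,1],
\]
and let $\nu_t$ be the distribution on $\mathcal F$ proportional to $\exp(\eta\sum_{i<t}r_i(\phi))$. We take $p_t$ to be the stationary distribution of the positive stochastic matrix $P_t(x,x')=\nu_t\{\phi:\phi_t(x)=x'\}$. Stationarity gives $\E_{\nu_t}r_t=0$, and so $\E_{\nu_t}e^{\eta r_t}\le e^{\eta^2}$. Multiplying these inequalities over $t$ shows that $\sum_tr_t(\phi)\le\eta^{-1}\ln|\mathcal F|+\eta T$ for all $\phi\in\mathcal F$. Any sequence with at most $k$ changes agrees with a member of $\mathcal F$ on all but $k\tau$ rounds, since we can freeze it at the start of each epoch. For every such sequence, therefore,
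\begin{equation}\label{eq:mixed}
\sum_tr_t(\phi)=\Ocal(A\tau+T/\tau).
\end{equation}

Inside an epoch, each entry of $P_t$ changes by a factor in $[e^{-2\eta},e^{2\eta}]$ per round. The Markov chain tree theorem \cite{tree} states that $p_t(x)$ is proportional to the sum, over the spanning trees directed toward $x$, of the product of their $K-1$ transition probabilities. Hence $p_{t+1}\ge e^{-4K\eta}p_t\ge(1-2/\tau)p_t$ inside an epoch, and the sequence is $\tau$-slow.

\emph{The actions.}
Cut the rounds into at most $k+1$ segments of length $T'=\tau\lceil T/((k+1)\tau)\rceil$, the last possibly shorter. In each segment, run a fresh copy of the sampler of Lemma~\ref{lem:round}, with $u_t(x)=e_x\ell_t^\top$, $d=K^2$, $r=K$ and failure probability $\delta/(k+1)$. Suppose that no copy fails. Then $S_T\le10T/\tau+(k+1)\Lambda$.

The segments and the change points of any comparator $\phi$ cut the rounds into at most $2k+1$ intervals. On each interval, the realized regret against $\phi$ minus $\sum_tr_t(\phi)$ is a signed sum of $2K$ entries of $\sum_t(u_t(X_t)-u_t(p_t))$. It is therefore at most $4K(2K\tau\Lambda+\sqrt{T'\Lambda})$. Since $T'\le T/(k+1)+\tau$, these errors sum to $\Ocal(A\tau+\sqrt{AT})$. Together with (\ref{eq:mixed}), this gives
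\[
R^k_T+\lambda S_T=\Ocal\bigl(A\tau+\sqrt{AT}+\lambda T/\tau+\lambda A\bigr)=\Ocal\bigl(\sqrt{\lambda AT}\bigr),
\]
where the last step uses $\lambda A\le T$.
\end{proof}

\end{document}
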